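\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}
\usepackage[margin=1in]{geometry}

\title{An Exact Criterion for the Optimality of Gaussian Inputs in Fading Broadcast Channels with Ordered States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bDel}{\bm{\Delta}}
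\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}

\begin{document}

\maketitle

\begin{abstract}
We study the block-fading Gaussian broadcast channel in which each receiver knows its own channel and the transmitter knows only the fading laws. We assume that the fading has finite mean power and that the channel Gram matrices are totally ordered in the positive semi-definite sense. The ordering is automatic with one transmit antenna. We give a necessary and sufficient condition for a Gaussian superposition point to be optimal. The condition is a one-parameter family of inequalities on the fading laws, and it is the same for every coherence time, including fast fading. We prove it for degraded channels with two users and any number of antennas, and for degraded channels with one transmit antenna and any number of users. It also holds for non-degraded two-user channels at the points where superposition decoding has a strict margin. For the same two classes of degraded channels, we find the capacity region in the limit of long coherence time, whether or not Gaussian inputs are optimal. The converses use the Fisher information monotonicity behind the proof of Ekrem and Ulukus for the channel without fading. The matching constructions use inputs with rare large excursions, and auxiliary random variables that are random codebooks.
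\end{abstract}

\section{Introduction}

Without fading, superposition coding with Gaussian codebooks achieves the capacity region of the degraded Gaussian broadcast channel. This was shown in~\cite{Bergmans} for one antenna and in~\cite{WSS} for the multiple-input multiple-output (MIMO) channel. Ekrem and Ulukus~\cite{EU} gave a direct proof of the MIMO result. It combines the de Bruijn identity with the fact that $\bJ^{-1}(\bX+\bN|U)-\bSig$ increases with the covariance matrix $\bSig$ of the Gaussian noise $\bN$, where $\bJ$ is the Fisher information matrix. They suggested that the technique could establish the optimality of Gaussian inputs in other problems.

Much less is known when the channel fades and only the receivers track it. If the fading laws are stochastically ordered, the channel is still degraded and its capacity region has a single-letter description~\cite{Lin}. However, this description is an optimization over all input distributions. Tuninetti and Shamai~\cite{TS} raised the question of whether Gaussian inputs solve it. Abbe and Zheng~\cite{AZ} showed that they do not always, by perturbing the Gaussian density along Hermite polynomials. Such a local test can refute Gaussian optimality, but passing it does not establish optimality. Tse and Yates~\cite{TY} solved a layered erasure version of the two-user problem and approximated the Gaussian capacity region to within a constant gap. Sum-capacity bounds that are tight in some cases were given in~\cite{JV} for the channel in which only one user fades. To our knowledge, two basic questions have remained open, even for a degraded channel with one antenna. For which fading laws is Gaussian superposition optimal? What is the capacity region when it is not?

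Here we answer the first question for every coherence time, and the second in the limit of long coherence time. We treat channels whose states are totally ordered. This class contains every channel with one transmit antenna, as well as the degraded MIMO channel of~\cite{EU}. Both answers are complete for degraded channels with two users, and for degraded channels with one transmit antenna. The first answer also covers non-degraded two-user channels at points where the first receiver decodes the second user's layer with a strict margin. The criterion is strictly stronger than the Hermite test: we give a two-state example that passes this test in every degree although Gaussian superposition is suboptimal.

The two answers have a common source. The monotonicity used in~\cite{EU} assigns to each input a non-increasing matrix function of the channel state, which we call its profile. The profile determines all the mutual informations in the problem. We show that, in the two classes above, monotonicity is the only constraint that matters. With long blocks, every admissible profile is attained asymptotically. With a single symbol, the extreme perturbations of a constant profile are attained to first order, by an input that makes a rare and large excursion. Consequently, in these classes the Fisher information argument proves Gaussian optimality whenever it is true.

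Several ingredients are known. In estimation-theoretic form, the monotonicity is the single crossing property of~\cite{GWSV,BPPS}. The mutual information of a superposition code as a function of the signal-to-noise ratio was studied in~\cite{MGS,BS}, and coding with a continuum of layers is the broadcast approach of~\cite{SS}. Large pulses of small probability are the optimal inputs per unit cost~\cite{Verdu}, and auxiliary random variables with a rare value were used in~\cite{AGKN} to study data processing constants. What is new is the exact match between these constructions and the converse, and the theorems that follow from it.

\section{Channel Model and Main Results}

The transmitter has $n$ antennas. In each block of $T$ channel uses it sends $\bX\in\mathbb{R}^{n\times T}$, and receiver $k$ observes
\begin{align}
\bY_k=\bH_k\bX+\bN_k,\qquad k=1,\ldots,K
\end{align}
where $\bN_k$ has independent standard Gaussian entries. The matrix $\bH_k$ is drawn independently in each block, is known to receiver $k$, and is unknown to the transmitter. Fast fading is the case $T=1$. The input satisfies
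\begin{align}
\frac1T E\left[\bX\bX^\top\right]\preceq\bS \label{constraint}
\end{align}
on average over the blocks and the messages, where $\bS\succ\bO$. Each user has an independent message, and $\cC_T$ denotes the capacity region in nats per channel use. We call $G_k=\tr(\bH_k^\top\bH_k)$ the gain of user $k$, and write $\bar F_k(g)=\Pr[G_k>g]$. Throughout the paper we assume that $E[G_k]<\infty$ and that the states are ordered in the following sense.

\begin{Def}
The states are ordered if there is a family of positive semi-definite matrices $\bW(g)$, $g\ge0$, non-decreasing in $g$ and with $\tr\bW(g)=g$, such that $\bH_k^\top\bH_k=\bW(G_k)$ almost surely for every $k$.
\end{Def}

Any totally ordered set of Gram matrices can be completed to such a family by taking its closure and filling the gaps with line segments. The map $\bW$ is Lipschitz, so $\bW'(g)\succeq\bO$ exists almost everywhere and has trace one. By sufficiency, we may assume that receiver $k$ observes $G_k$ and $\bY(G_k)$, where
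\begin{align}
\bY(g)=\bW(g)^{1/2}\bX+\bN
\end{align}
We call the channel \emph{degraded} if $\bar F_1\ge\ldots\ge\bar F_K$. It is then stochastically degraded in the usual sense.

The states are ordered when $n=1$, for any fading laws and any numbers of receive antennas. A complex channel with one transmit antenna is the case $n=1$ with $2T$ real symbols per block. The states are also ordered when a fixed MIMO channel undergoes scalar fading, and when the noise covariance matrices in the model of~\cite{EU} vary at random over a totally ordered set.

For a matrix $\bK\succeq\bO$, we define
\begin{align}
C_k(\bK)&=\tfrac12E\left[\log|\bI+\bW(G_k)\bK|\right]\\
\bJ_{\bK}(g)&=(\bI+\bW(g)\bK)^{-1}\bW(g)\\
\bD_{\bK}(g)&=\bK(\bI+\bW(g)\bK)^{-1}
\end{align}
When $\bW(g)=\bSig^{-1}$, the matrix $\bJ_{\bK}(g)$ is the Fisher information matrix $(\bK+\bSig)^{-1}$. The matrix $\bD_{\bK}(g)$ is the error covariance matrix in estimating a Gaussian input with covariance matrix $\bK$. We have $\bO\preceq\bJ_{\bK}\preceq\bW$ and
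\begin{align}
\bJ_{\bK}'=(\bI+\bW\bK)^{-1}\bW'(\bI+\bK\bW)^{-1}\succeq\bO \label{Jprime}
\end{align}
The gradient of $C_k$ is $\frac12E[\bJ_{\bK}(G_k)]$, which is continuous in $\bK$.

For two users, Gaussian superposition with covariance matrix $\bK$ for the first user's layer gives the rate pair
\begin{align}
\br(\bK)=\big(C_1(\bK),\;C_2(\bS)-C_2(\bK)\big),\qquad\bO\preceq\bK\preceq\bS
\end{align}
provided that the first receiver can decode the second user's layer. Given $\bK$ and a weight $\mu$, we define
\begin{align}
\bGam(g)=\int_g^\infty\big(\bar F_1(x)-\mu\bar F_2(x)\big)\,\bJ_{\bK}'(x)\,dx \label{Gamma}
\end{align}

\begin{Theo}\label{thm:two}
Consider two users with ordered states, and let $T\ge1$, $\mu\ge1$ and $\bO\preceq\bK\preceq\bS$. Assume either that the channel is degraded, or that
\begin{align}
C_1(\bS)-C_1(\bK)>C_2(\bS)-C_2(\bK) \label{margin}
\end{align}
Then $\br(\bK)$ maximizes $R_1+\mu R_2$ over $\cC_T$ if and only if there is a matrix $\bM\succeq\bO$ such that
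\begin{align}
\bM\bK=\bO,\qquad(\bGam(0)+\bM)(\bS-\bK)=\bO \label{kkt}
\end{align}
and
\begin{align}
\bGam(g)+\bM\succeq\bO\quad\text{for all }g\ge0 \label{criterion}
\end{align}
\end{Theo}

The restriction to $\mu\ge1$ loses nothing when $0<R_2<C_2(\bS)$ at $\br(\bK)$. Indeed, $(R_1+R_2,0)$ is also achievable, so a supporting line at such a point must have $1\le\mu<\infty$.

Condition (\ref{kkt}), together with (\ref{criterion}) at $g=0$, is the first-order condition for $\bK$ to be the best Gaussian choice. The rest of (\ref{criterion}) decides whether a non-Gaussian input does better. Suppose, for example, that $\bar F_1-\mu\bar F_2$ is non-positive to the left of some $g^*$ and non-negative to its right. Then $\bGam(g)\succeq\bGam(0)$ for $g\le g^*$ and $\bGam(g)\succeq\bO$ for $g\ge g^*$, so (\ref{criterion}) follows from the first-order condition. A degraded channel without fading has this sign pattern, which recovers the two-user weighted sum capacities of~\cite{WSS,EU}.

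With one transmit antenna we write $P$ for $\bS$, and the criterion takes an elementary form. For $0=a_0\le a_1\le\ldots\le a_K=P$, Gaussian superposition on a degraded channel achieves
\begin{align}
R_k=C_k(a_k)-C_k(a_{k-1}),\qquad k=1,\ldots,K \label{gaussK}
\end{align}
The \emph{Gaussian region} is the set of non-negative rate tuples dominated by such a tuple. We define
\begin{align}
\psi_k(a,g)=E\left[\frac{(G_k-g)^+}{1+aG_k}\right]\bigg/E\left[\frac{G_k}{1+aG_k}\right]
\end{align}

\begin{Theo}\label{thm:K}
Consider a degraded $K$-user channel with $n=1$ and $\Pr[G_K>0]>0$, and let $T\ge1$. For $0<a_1<\ldots<a_K=P$, the tuple (\ref{gaussK}) is Pareto optimal in $\cC_T$ if and only if
\begin{align}
\psi_k(a_k,g)\ge\psi_{k+1}(a_k,g)\quad\text{for all }g\ge0\text{ and }k=1,\ldots,K-1 \label{scalarcrit}
\end{align}
Moreover, $\cC_T$ equals the Gaussian region if and only if $\psi_k(a,g)\ge\psi_{k+1}(a,g)$ for all $k<K$, all $0<a<P$ and all $g\ge0$.
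\end{Theo}

By the sign argument above, (\ref{scalarcrit}) holds at every power if each ratio $\bar F_k/\bar F_{k+1}$ is non-decreasing. This is the case when the users have different path losses and a common Rayleigh, Nakagami or log-normal fading law, since the logarithm of the gain then has a log-concave density.

For an example in which the criterion fails, let $G_1$ be uniform on $\{1/4,3\}$, let $G_2$ be uniform on $\{0,1\}$, and let $P=2$. The channel is degraded. The ratio
\begin{align}
\frac{C_1'(a)}{C_2'(a)}=2+\frac{2}{1+3a}-\frac{3}{4+a}
\end{align}
is strictly decreasing on $[0,2]$. Thus the Gaussian region is convex, and $a=1$ is the best Gaussian choice for $\mu=19/10$. The second-order Hermite test of degree $j\ge2$ asks whether $E[u_1^j]\ge\mu E[u_2^j]$, where $u_k=G_k/(1+G_k)$. It is passed for every $j$, because $(3/4)^j>1.9\cdot2^{-j}$. However, $\psi_1(1,1/4)=55/76$ and $\psi_2(1,1/4)=57/76$. Hence this Gaussian point is not Pareto optimal for any $T$.

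We now turn to the capacity region itself. A \emph{profile} is a function $\bA(g)$, $g\ge0$, that is non-increasing in $g$ and satisfies $\bO\preceq\bA(g)\preceq\bS$. For a profile, we define
\begin{align}
\cI_k[\bA]=\frac12\int_0^\infty\bar F_k(g)\,\tr\left(\bD_{\bA(g)}(g)\,\bW'(g)\right)dg \label{functional}
\end{align}
The integral is finite because $\bD_{\bA(g)}\preceq\bS$ and $E[G_k]<\infty$. For the constant profile $\bK$ it equals $C_k(\bK)$. Let $\cR$ be the closure of the set of non-negative rate tuples that satisfy
\begin{align}
R_k\le\cI_k[\bA_k]-\cI_k[\bA_{k-1}],\qquad k=1,\ldots,K \label{region}
\end{align}
for some profiles with $\bO=\bA_0(g)\preceq\bA_1(g)\preceq\ldots\preceq\bA_K(g)=\bS$ for all $g$.

\begin{Theo}\label{thm:long}
For a degraded channel with ordered states, $\cC_T\subseteq\cR$ for every $T$. If $K=2$ or $n=1$, then $\cR$ is the capacity region in the limit of long coherence time: the distance from each point of $\cR$ to $\cC_T$ tends to zero as $T\to\infty$.
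\end{Theo}

With one transmit antenna, the optimization over profiles can be carried out.

\begin{Cor}\label{cor:closed}
For a degraded channel with $n=1$ and any weights $\mu_k\ge0$,
\begin{align}
\lim_{T\to\infty}\max_{\cC_T}\sum_{k=1}^K\mu_kR_k=\frac12\int_0^P\max_{0=g_0\le g_1\le\ldots\le g_K=\infty}\;\sum_{k=1}^K\mu_k\int_{g_{k-1}}^{g_k}\frac{\bar F_k(x)}{(1+ax)^2}\,dx\,da \label{closed}
\end{align}
The right-hand side is an upper bound for every finite $T$.
\end{Cor}

Formula (\ref{closed}) divides the gain axis, at each power level $a$, into $K$ consecutive intervals. Gaussian superposition corresponds to giving the whole axis to one user at each level. Giving each gain $x$ to the user with the largest $\mu_k\bar F_k(x)$, with no constraint on the order, yields for $K=2$ the outer bound of~\cite{TY}.

\section{Proof of Theorem~\ref{thm:two}}

\subsection{Background}

For a pair $(U,\bX)$ that satisfies (\ref{constraint}) and is independent of the states and the noises, we write
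\begin{align}
I_k(\bX|U)=\frac1T I(\bX;\bY_k|U,G_k)
\end{align}
and we write $I_k(\bX)$ when $U$ is constant. By the maximum entropy theorem, $I_k(\bX)\le C_k(\bS)$. The following are standard coding theorems, applied with one block as a symbol and $(\bY_k,G_k)$ as the output.

\begin{Lem}[\!\!\cite{EK,Marton}]\label{lem:coding}
\begin{enumerate}
\item[(a)] (Superposition coding.) For two users, the pair $\big(I_1(\bX|U),\,I_2(\bX)-I_2(\bX|U)\big)$ is in $\cC_T$ if $I_1(\bX)-I_1(\bX|U)\ge I_2(\bX)-I_2(\bX|U)$. This inequality always holds on a degraded channel.
\item[(b)] (K\"orner--Marton outer bound.) For two users and $\mu\ge1$, every point of $\cC_T$ satisfies
\begin{align}
R_1+\mu R_2\le\sup_{(U,\bX)}\big\{\mu I_2(\bX)+I_1(\bX|U)-\mu I_2(\bX|U)\big\}
\end{align}
\item[(c)] For a degraded channel, $\cC_T$ is the closure of the set of rate tuples with $R_k\le I_k(\bX|U_{k+1})-I_k(\bX|U_k)$ for all $k$. Here $U_1=\bX$, $U_{K+1}$ is constant, and $U_K\to\ldots\to U_2\to\bX$ is a Markov chain.
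\end{enumerate}
\end{Lem}

The next lemma is the main tool of the converses. For $T=1$ and $\bW(g)=\bSig^{-1}$, the matrix $\bA(g)$ in it is the matrix $\bJ^{-1}(\bX+\bN|U)-\bSig$ of~\cite{EU}. We need it for blocks and for singular Gram matrices, so we give a proof in Appendix~\ref{app:profile}.

\begin{Lem}\label{lem:profile}
Each pair $(U,\bX)$ has a profile $\bA$ such that $I_k(\bX|U)=\cI_k[\bA]$ for all $k$. If $U\to\tilde U\to\bX$ is a Markov chain, then the profile of $(\tilde U,\bX)$ satisfies $\tilde\bA(g)\preceq\bA(g)$ for all $g$.
\end{Lem}

Appendix~\ref{app:profile} also records that $\bD_{\bK}(g)$ is non-decreasing in $\bK$. We will use twice the following elementary bound. For $L\ge1$ and a random variable $Z$ with finite variance,
\begin{align}
-E\left[\log\left(\frac1L+e^{-Z}\right)\right]\ge\min\{\log L,\,E[Z]\}-\sqrt{\mathrm{Var}(Z)}-\log2 \label{softmin}
\end{align}
It holds because $-\log(1/L+e^{-Z})\ge\min\{\log L,Z\}-\log2$, and the minimum is a $1$-Lipschitz function of $Z$.

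The first use of (\ref{softmin}) shows that a rare on-off symbol behaves like a code with a sharp decoding threshold.

\begin{Lem}\label{lem:onoff}
Let $B$ be Bernoulli with parameter $p$, let $N$ be an independent standard Gaussian random variable, and let $\iota(p,x)=I(B;\sqrt xB+N)$. Fix $c>0$ and $q\ge0$, and set $r^2=(2/c)\log(1/p)$. Then
\begin{align}
0\le\frac{2\,\iota(p,r^2q)}{pr^2}\le q,\qquad\lim_{p\to0}\frac{2\,\iota(p,r^2q)}{pr^2}=\min\{q,c\}
\end{align}
\end{Lem}

\noindent\emph{Proof.} Let $P_0$ and $P_1$ be the output laws given $B=0$ and $B=1$, and let $\bar P$ be their mixture. We have $\iota(p,x)\le pD(P_1\|P_0)=px/2$ and $\iota(p,x)\le H(B)\le p\log(e/p)$. On the other hand, $\iota(p,x)\ge pD(P_1\|\bar P)$, and $d\bar P/dP_1\le p+e^{-Z}$, where $Z=\log(dP_1/dP_0)$ has law $\cN(x/2,x)$ under $P_1$. Thus (\ref{softmin}) gives
\begin{align}
\min\left\{\frac x2,\log\frac1p\right\}-\sqrt x-\log2\le\frac{\iota(p,x)}{p}\le\min\left\{\frac x2,\log\frac ep\right\}
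\end{align}
Setting $x=r^2q$ and dividing by $r^2/2$ proves both claims. \hfill$\Box$

\medskip
The last lemma says that any input can be mixed into a Gaussian input at no first-order cost.

\begin{Lem}\label{lem:hide}
Let $T=1$, and let $\pi$ be a law on $\mathbb{R}^n$ with a finite second moment matrix $\bS_\pi$. For small $\delta>0$, let $\bS_\delta=(\bS-\delta\bS_\pi)/(1-\delta)$, and let $\bX_\delta$ have the law $(1-\delta)\cN(\bO,\bS_\delta)+\delta\pi$. Then $I_k(\bX_\delta)=C_k(\bS)+o(\delta)$.
\end{Lem}

\noindent\emph{Proof.} The second moment matrix of $\bX_\delta$ is $\bS$, so $I_k(\bX_\delta)\le C_k(\bS)$. Let $I_k(\pi)$ be the mutual information for the input law $\pi$. Let $Q_\pi$, $Q_\delta$ and $Q_0$ be the laws of $(G_k,\bY_k)$ for the input $\pi$, the input $\bX_\delta$ and the input $\cN(\bO,\bS)$, respectively. We apply the chain rule to the indicator of the mixture component, and keep only one term of the mutual information between this indicator and the output. This gives
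\begin{align}
I_k(\bX_\delta)\ge(1-\delta)C_k(\bS_\delta)+\delta I_k(\pi)+\delta D(Q_\pi\|Q_\delta) \label{hide1}
\end{align}
Since $Q_\delta\to Q_0$ weakly, lower semi-continuity of the divergence gives
\begin{align}
\liminf_{\delta\to0}D(Q_\pi\|Q_\delta)\ge D(Q_\pi\|Q_0)=C_k(\bS)-I_k(\pi)+\tr\big(\nabla C_k(\bS)(\bS_\pi-\bS)\big)
\end{align}
We also have $C_k(\bS_\delta)=C_k(\bS)+\delta\tr\big(\nabla C_k(\bS)(\bS-\bS_\pi)\big)+o(\delta)$. When these are substituted into (\ref{hide1}), the terms of order $\delta$ cancel. \hfill$\Box$

\subsection{Sufficiency}\label{sec:suff}

Let $\Phi(\bK)=C_1(\bK)-\mu C_2(\bK)$, so that the weighted sum at $\br(\bK)$ is $\mu C_2(\bS)+\Phi(\bK)$. This point is achievable by Lemma~\ref{lem:coding}(a). By Lemma~\ref{lem:coding}(b) and Lemma~\ref{lem:profile}, it suffices to show that (\ref{kkt}) and (\ref{criterion}) imply
\begin{align}
\cI_1[\bA]-\mu\,\cI_2[\bA]\le\Phi(\bK)\quad\text{for every profile }\bA \label{extremal}
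\end{align}

Fix a profile. Suppressing the argument $g$, we define
\begin{align}
\bLam&=(\bI+\bK\bW)\left(\bD_{\bK}-\bD_{\bA}\right)(\bI+\bW\bK) \label{Lam1}\\
&=(\bK-\bA)+(\bK-\bA)\,\bJ_{\bA}\,(\bK-\bA) \label{Lam2}
\end{align}
where (\ref{Lam2}) follows from $\bD_{\bK}-\bD_{\bA}=(\bI+\bK\bW)^{-1}(\bK-\bA)(\bI+\bW\bA)^{-1}$. By (\ref{Lam1}), $\bLam$ increases when $\bA$ decreases and $\bW$ is held fixed. By (\ref{Lam2}) and (\ref{Jprime}), it increases when $\bW$ increases and $\bA$ is held fixed. Hence $\bLam(g)$ is non-decreasing in $g$, and $\bLam(0)=\bK-\bA(0)$.

Let $d\bLam$ be the positive semi-definite Stieltjes measure of $\bLam$ on $[0,\infty)$, including any jump at zero. Let $\bGam_k(g)=\int_g^\infty\bar F_k\bJ_{\bK}'\,dx$, so that $\bGam=\bGam_1-\mu\bGam_2$. We have
\begin{align}
2\big(C_k(\bK)-\cI_k[\bA]\big)&=\int_0^\infty\bar F_k\tr\left(\bLam\bJ_{\bK}'\right)dg \label{s1}\\
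&=\tr\big(\bLam(0)\bGam_k(0)\big)+\int\tr\big(\bGam_k\,d\bLam\big) \label{s2}
\end{align}
where (\ref{s1}) is due to (\ref{Jprime}) and (\ref{Lam1}), and (\ref{s2}) is Tonelli's theorem. The last integral is finite because the other terms are. Combining the two users, we get
\begin{align}
2\big(\Phi(\bK)-\cI_1[\bA]+\mu\,\cI_2[\bA]\big)&=\tr\big(\bLam(0)\bGam(0)\big)+\int\tr\big(\bGam\,d\bLam\big)\\
&\ge\tr\big(\bLam(0)(\bGam(0)+\bM)\big)-\lim_{g\to\infty}\tr\big(\bM\bLam(g)\big) \label{s3}
\end{align}
where (\ref{s3}) comes from (\ref{criterion}).

By (\ref{kkt}), the first term in (\ref{s3}) equals $\tr\big((\bS-\bA(0))(\bGam(0)+\bM)\big)$. It is non-negative, since both factors are positive semi-definite. Next, $\bM\bK=\bO$ and (\ref{Lam1}) give $\tr(\bM\bLam)=-\tr(\bM\bD_{\bA})\le0$ for every $g$. Thus (\ref{s3}) is non-negative, which proves (\ref{extremal}).

\subsection{Necessity}\label{sec:nec}

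Assume that $\br(\bK)$ maximizes $R_1+\mu R_2$ over $\cC_T$. We compare it with pairs $(U,\bX)$ for a single channel use. Using independent copies of such a pair in the $T$ columns of a block leaves the normalized mutual informations unchanged, so the comparison is valid for every $T$. All the pairs below have mutual informations arbitrarily close to those of the Gaussian pair. Hence Lemma~\ref{lem:coding}(a) applies to them, by degradedness or by (\ref{margin}).

\medskip
\noindent\emph{Step 1: Gaussian perturbations.} The gradient of $\Phi$ at $\bK$ is $\bGam(0)/2$. Moving $\bK$ along line segments shows that $\bK$ maximizes $\tr(\bGam(0)\tilde\bK)$ over $\bO\preceq\tilde\bK\preceq\bS$. Write $\bGam(0)=\tilde\bM-\bM$, where $\bS^{1/2}\tilde\bM\bS^{1/2}$ and $\bS^{1/2}\bM\bS^{1/2}$ are the positive and negative parts of $\bS^{1/2}\bGam(0)\bS^{1/2}$. The maximum equals $\tr(\tilde\bM\bS)$, so $\tr(\tilde\bM(\bS-\bK))+\tr(\bM\bK)=0$. Both terms are non-negative, and therefore
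\begin{align}
\bM\bK=\bO,\qquad\tilde\bM(\bS-\bK)=\bO \label{slack}
\end{align}
This is (\ref{kkt}). It remains to prove (\ref{criterion}).

\medskip
\noindent\emph{Step 2: Mixing in a test input.} Let $\pi$ and $\bS_\delta$ be as in Lemma~\ref{lem:hide}, and write $\Phi(\pi)=I_1(\pi)-\mu I_2(\pi)$. We claim that
\begin{align}
\Phi(\pi)-\Phi(\bK)\le\tfrac12\tr\big(\tilde\bM(\bS_\pi-\bK)\big) \label{lagrange}
\end{align}

Let $\bQ_\delta=\bS_\delta^{1/2}\bS^{-1/2}$, and expand it as $\bI+\delta\bL+o(\delta)$. Differentiating $\bQ_\delta\bS\bQ_\delta^\top=\bS_\delta$ gives $\bL\bS+\bS\bL^\top=\bS-\bS_\pi$. We define $(U,\bX)$ as follows.
\begin{itemize}
\item With probability $1-\delta$, we set $U=\mathbf{U}_0$ and $\bX=\bQ_\delta(\mathbf{U}_0+\bX_0)$, where $\mathbf{U}_0\sim\cN(\bO,\bS-\bK)$ and $\bX_0\sim\cN(\bO,\bK)$ are independent.
\item With probability $\delta$, we set $U$ to a special symbol and draw $\bX$ from $\pi$.
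\end{itemize}
Then $\bX$ has the law in Lemma~\ref{lem:hide}, so $I_k(\bX)=C_k(\bS)+o(\delta)$. Moreover,
\begin{align}
I_1(\bX|U)-\mu I_2(\bX|U)=(1-\delta)\Phi(\bQ_\delta\bK\bQ_\delta^\top)+\delta\Phi(\pi)
\end{align}
By (\ref{slack}), we have $\bGam(0)\bK=\tilde\bM\bK=\tilde\bM\bS$. Hence
\begin{align}
\tr\big(\bGam(0)(\bL\bK+\bK\bL^\top)\big)=\tr\big(\tilde\bM(\bL\bS+\bS\bL^\top)\big)=\tr\big(\tilde\bM(\bK-\bS_\pi)\big)
\end{align}
It follows that
\begin{align}
I_1(\bX|U)-\mu I_2(\bX|U)=\Phi(\bK)+\delta\Big[\Phi(\pi)-\Phi(\bK)-\tfrac12\tr\big(\tilde\bM(\bS_\pi-\bK)\big)\Big]+o(\delta) \label{firstorder}
\end{align}
The weighted sum achieved by $(U,\bX)$ is (\ref{firstorder}) plus $\mu C_2(\bS)+o(\delta)$. Since $\br(\bK)$ is optimal, the bracket is non-positive, which is (\ref{lagrange}).

\medskip
\noindent\emph{Step 3: A rare excursion.} Fix $g_0\ge0$ and a vector $\bv$. Let $q(g)=\bv^\top\bJ_{\bK}(g)\bv$, which is non-decreasing with $q(0)=0$, and let $c=q(g_0)$. Then $\min\{q(g),c\}=q(\min\{g,g_0\})$, so (\ref{Gamma}) gives
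\begin{align}
E[\min\{q(G_1),c\}]-\mu E[\min\{q(G_2),c\}]=\bv^\top\big(\bGam(0)-\bGam(g_0)\big)\bv \label{truncated}
\end{align}
We show that this quantity is at most $\bv^\top\tilde\bM\bv$. This is clear when $c=0$, so let $c>0$.

Take $\pi$ to be the law of $\bX_0+rB\bv$. Here $\bX_0\sim\cN(\bO,\bK)$, $B$ is an independent Bernoulli random variable with parameter $p$, and $r^2=(2/c)\log(1/p)$. Then $\bS_\pi=\bK+pr^2\bv\bv^\top$. We apply the chain rule, taking $B$ first and treating $\bX_0$ as Gaussian noise. In state $g$, the symbol $B$ then sees a scalar Gaussian channel with signal-to-noise ratio $r^2q(g)$, so
\begin{align}
I_k(\pi)=C_k(\bK)+E\left[\iota\big(p,r^2q(G_k)\big)\right]
\end{align}
We substitute this into (\ref{lagrange}), divide by $pr^2/2$, and let $p\to0$. Since $E[q(G_k)]<\infty$, Lemma~\ref{lem:onoff} and dominated convergence show that the left-hand side tends to (\ref{truncated}). The right-hand side equals $\bv^\top\tilde\bM\bv$ for every $p$. Thus
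\begin{align}
\bv^\top\big(\bGam(0)-\bGam(g_0)\big)\bv\le\bv^\top\tilde\bM\bv=\bv^\top\big(\bGam(0)+\bM\big)\bv
\end{align}
That is, $\bv^\top(\bGam(g_0)+\bM)\bv\ge0$. Since $\bv$ and $g_0$ are arbitrary, (\ref{criterion}) holds, and Theorem~\ref{thm:two} is proved.

\section{Extension to the $K$-user Case}

We now prove Theorem~\ref{thm:K}. Each $C_k$ is strictly increasing and unbounded, with $C_k'>0$. We define positive weights by
\begin{align}
\mu_1=1,\qquad\mu_kC_k'(a_k)=\mu_{k+1}C_{k+1}'(a_k),\quad k=1,\ldots,K-1 \label{weights}
\end{align}
Let $\Gamma^{(k)}$ be the function (\ref{Gamma}) for the users $k$ and $k+1$, with $\bK=a_k$ and $\mu=\mu_{k+1}/\mu_k$. Since $\bJ_a(g)=g/(1+ag)$, we have
\begin{align}
\Gamma^{(k)}(g)=\frac{2C_k'(a_k)}{1+a_kg}\big(\psi_k(a_k,g)-\psi_{k+1}(a_k,g)\big)
\end{align}
Thus $\Gamma^{(k)}(0)=0$, and (\ref{scalarcrit}) states that $\Gamma^{(k)}\ge0$ for all $k$. The weighted sum of the rate bounds in Lemma~\ref{lem:coding}(c) is
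\begin{align}
\mu_KI_K(X)+\sum_{j=1}^{K-1}\big[\mu_jI_j(X|U_{j+1})-\mu_{j+1}I_{j+1}(X|U_{j+1})\big] \label{telescope}
\end{align}

Suppose first that (\ref{scalarcrit}) holds. By Lemma~\ref{lem:profile} and (\ref{extremal}) with $\bM=0$, the $j$th bracket is at most $\mu_jC_j(a_j)-\mu_{j+1}C_{j+1}(a_j)$. The first term is at most $\mu_KC_K(P)$. Hence (\ref{gaussK}) maximizes a weighted sum with positive weights, and it is Pareto optimal.

Conversely, suppose that (\ref{gaussK}) is Pareto optimal. Since $\cC_T$ is convex, this tuple maximizes a weighted sum with non-negative weights that are not all zero. Varying each $a_k$ shows that the weights are proportional to those in (\ref{weights}).

Fix $k<K$. Let $X_1,\ldots,X_K$ be independent Gaussian layers with variances $a_j-a_{j-1}$. Let $(V,\tilde X)$ be the pair in Step 2 of Section~\ref{sec:nec}, built with $\bS=a_{k+1}$, $\bK=a_k$ and a law $\pi$ from Step 3. Here $\bM=\tilde\bM=0$. Given $V$, the variable $\tilde X$ contains an independent Gaussian summand of variance $a_k+O(\delta)$, which exceeds $a_{k-1}$ for small $\delta$. We may therefore write
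\begin{align}
\tilde X=\hat X+X_1+\ldots+X_{k-1}
\end{align}
with $(V,\hat X)$ independent of the Gaussian layers. We use the input $X=\tilde X+X_{k+2}+\ldots+X_K$. For $2\le j\le K$, we take $U_j$ to consist of $U_{j+1}$ and one more variable. This variable is $V$ for $j=k+1$, it is $\hat X$ for $j=k$, and it is $X_j$ otherwise.

We compare (\ref{telescope}) with its Gaussian value. The brackets with $j<k$ are unchanged. For $j>k$, the input given $U_{j+1}$ is a shift of $\tilde X+X_{k+2}+\ldots+X_j$, whose law is a mixture as in Lemma~\ref{lem:hide} with second moment $a_j$. Hence these brackets and the first term change by $o(\delta)$. The $k$th bracket equals $\mu_k$ times (\ref{firstorder}). Optimality thus gives (\ref{lagrange}) for the users $k$ and $k+1$, and Step 3 gives $\Gamma^{(k)}\ge0$. This proves the first claim of the theorem.

For the second claim, take a rate tuple $\mathbf{R}$ and solve (\ref{gaussK}) successively for $a_1,\ldots,a_K$, starting from $a_0=0$. The resulting $a_K(\mathbf{R})$ is continuous and strictly increasing in each rate. The Gaussian region is the set where $a_K(\mathbf{R})\le P$. If this region equals $\cC_T$, then every tuple (\ref{gaussK}) is Pareto optimal, and the first claim gives the stated inequalities.

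If $\cC_T$ is strictly larger, it contains a tuple $\mathbf{R}$ with positive entries and $a_K(\mathbf{R})>P$, because tuples with positive entries are dense in $\cC_T$. For some $\lambda<1$ we have $a_K(\lambda\mathbf{R})=P$. Then $\lambda\mathbf{R}$ is a tuple (\ref{gaussK}) with strictly increasing $a_k$ that is not Pareto optimal. By the first claim, one of the stated inequalities fails.

\section{The Capacity Region for Long Coherence Times}

\subsection{Proof of Theorem~\ref{thm:long}}

For the converse, take auxiliary random variables as in Lemma~\ref{lem:coding}(c), and let $\bA_k$ be the profile of $(U_{k+1},\bX)$. By Lemma~\ref{lem:profile}, these profiles are ordered in $k$ and the rates satisfy (\ref{region}), with $\bA_0=\bO$. Replacing $\bA_K$ by $\bS$ can only relax the last bound. Hence $\cC_T\subseteq\cR$.

For achievability, let $K=2$ or $n=1$, and fix profiles as in (\ref{region}). For $0<k<K$, we replace $\bA_k(g)$ by $\bA_k(\eta\lceil g/\eta\rceil)$ when $g\le1/\eta$, and by $\bO$ when $g>1/\eta$. This preserves monotonicity and the order in $k$. As $\eta\to0$, the new profiles converge at every continuity point, so the functionals (\ref{functional}) converge. We may therefore assume that these profiles take finitely many values and vanish for large $g$.

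Because $K=2$ or $n=1$, all the values lie on a single chain of distinct matrices
\begin{align}
\bS=\bK_0\succeq\bK_1\succeq\ldots\succeq\bK_m=\bO
\end{align}
This is the only place where we use that assumption. For $j=1,\ldots,m$ and $0<k<K$, we define
\begin{align}
c_j(g)=\frac12\log\frac{|\bI+\bW(g)\bK_{j-1}|}{|\bI+\bW(g)\bK_j|},\qquad g_{kj}=\inf\{g:\bA_k(g)\preceq\bK_j\}
\end{align}
The thresholds $g_{kj}$ are finite, and non-decreasing in both indices. The function $c_j$ is non-decreasing, since $c_j'=\frac12\tr\big((\bD_{\bK_{j-1}}-\bD_{\bK_j})\bW'\big)\ge0$. Apart from finitely many $x$, if $\bA_k(x)=\bK_i$ then $g_{kj}>x$ exactly when $j>i$. Summing the derivatives $c_j'$ over these $j$ gives
\begin{align}
\Psi_k(g):=\sum_{j=1}^mc_j\big(\min\{g,g_{kj}\}\big)=\frac12\int_0^g\tr\left(\bD_{\bA_k(x)}(x)\bW'(x)\right)dx \label{Psi}
\end{align}

Let $\bX=\bX_1+\ldots+\bX_m$, where the layers are independent and $\bX_j$ has i.i.d.\ columns with law $\cN(\bO,\bK_{j-1}-\bK_j)$. Thus $\bX$ is exactly Gaussian, and $I_K(\bX)=C_K(\bS)$. The auxiliary random variables are random codebooks that contain the transmitted layers. Let
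\begin{align}
L_{kj}=\left\lceil e^{Tc_j(g_{kj})}\right\rceil
\end{align}
which is non-decreasing in $k$. Starting from the list that contains only $\bX_j$, we form lists $\cL_{1j},\ldots,\cL_{K-1,j}$ in turn. The list $\cL_{kj}$ is obtained from the previous one by appending independent copies of $\bX_j$ until there are $L_{kj}$ entries, and then permuting the entries uniformly at random. We set $U_{k+1}=(\cL_{k1},\ldots,\cL_{km})$. Then $U_K\to\ldots\to U_2\to\bX$ is a Markov chain. We claim that, for all $g$,
\begin{align}
\left|\frac1TI(\bX;\bY(g)|U_{k+1})-\Psi_k(g)\right|\le m\left(\sqrt{\frac nT}+\frac{\log2}T\right) \label{realize}
\end{align}

For the upper bound, let $i$ be the number of indices $j$ with $g_{kj}\le g$. These indices are $1,\ldots,i$. Given its list, the layer $\bX_j$ takes at most $L_{kj}$ values. Hence
\begin{align}
I(\bX;\bY(g)|U_{k+1})&\le\sum_{j\le i}\log L_{kj}+I(\bX;\bY(g)|U_{k+1},\bX_1,\ldots,\bX_i)\\
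&\le\sum_{j\le i}\log L_{kj}+\frac T2\log|\bI+\bW(g)\bK_i| \label{up1}\\
&\le T\Psi_k(g)+m\log2
\end{align}
where (\ref{up1}) is obtained by removing $U_{k+1}$ from the conditioning in the output entropy.

For the lower bound, the pairs $(\bX_j,\cL_{kj})$ are independent across $j$. Therefore
\begin{align}
I(\bX;\bY(g)|U_{k+1})&=\sum_jI(\bX_j;\bY(g)|U_{k+1},\bX_1,\ldots,\bX_{j-1})\\
&\ge\sum_jI(\bX_j;\bY(g)|\cL_{kj},\bX_1,\ldots,\bX_{j-1}) \label{low1}
\end{align}
In the $j$th term of (\ref{low1}), the earlier layers can be subtracted and the later layers are Gaussian noise. Let $f(\cdot|\cdot)$ be the transition density of the resulting Gaussian channel, let $\tilde\bY$ be its output, and let $f(\cdot)$ be its output density. The information density $Z=\log\big(f(\tilde\bY|\bX_j)/f(\tilde\bY)\big)$ has mean $Tc_j(g)$. Its variance is at most $nT$, because the channel splits into $nT$ independent scalar channels, each contributing its squared input-output correlation. The $j$th term equals
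\begin{align}
-E\left[\log\left(\frac1{L_{kj}}\sum_{\mathbf{x}\in\cL_{kj}}\frac{f(\tilde\bY|\mathbf{x})}{f(\tilde\bY|\bX_j)}\right)\right]&\ge-E\left[\log\left(\frac1{L_{kj}}+e^{-Z}\right)\right] \label{low2}\\
&\ge Tc_j\big(\min\{g,g_{kj}\}\big)-\sqrt{nT}-\log2 \label{low3}
\end{align}
where (\ref{low2}) is Jensen's inequality applied to the other entries of the list, and (\ref{low3}) is due to (\ref{softmin}). Summing over $j$ proves (\ref{realize}).

By (\ref{Psi}), we have $E[\Psi_k(G_l)]=\cI_l[\bA_k]$ for every user $l$. Since (\ref{realize}) is uniform in $g$, it follows that $I_l(\bX|U_{k+1})\to\cI_l[\bA_k]$ as $T\to\infty$. Thus the rate bounds in Lemma~\ref{lem:coding}(c) converge to those in (\ref{region}), which completes the proof.

\subsection{Proof of Corollary~\ref{cor:closed}}

By Theorem~\ref{thm:long}, it suffices to maximize the weighted sum over $\cR$. Let $w_a(x)=(1+ax)^{-2}$, so that $A/(1+xA)=\int_0^Aw_a(x)\,da$. A scalar profile $A_k$ is described, up to a null set, by the non-increasing function $g_k(a)=\sup\{x:A_k(x)>a\}$, where the supremum of the empty set is zero. Every non-increasing function $g_k:(0,P)\to[0,\infty]$ arises in this way, up to a null set. The weighted sum of the bounds in (\ref{region}) then equals $\frac12\int_0^Pf_a(\bg(a))\,da$, where
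\begin{align}
f_a(\bg)=\sum_{k=1}^K\mu_k\int_{g_{k-1}}^{g_k}\bar F_k(x)w_a(x)\,dx
\end{align}
and $\bg=(g_1,\ldots,g_{K-1})$ ranges over the ordered vectors in $[0,\infty]^{K-1}$. This gives the upper bound in (\ref{closed}). For equality, we need maximizers of $f_a$ that are non-increasing in $a$.

Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. The function $f_a$ is continuous and is a sum of functions of single coordinates, so
\begin{align}
f_a(\bg\wedge\tilde\bg)+f_a(\bg\vee\tilde\bg)=f_a(\bg)+f_a(\tilde\bg) \label{modular}
\end{align}
Its maximizers therefore form a compact lattice, which has a least element. Let $a<b$, and let $\bg$ and $\tilde\bg$ be the least maximizers of $f_a$ and $f_b$. The ratio $w_b/w_a$ is positive, continuous and non-increasing, so it equals $\lambda([x,\infty])$ for a finite measure $\lambda$ on $[0,\infty]$. Hence
\begin{align}
f_b(\bg\vee\tilde\bg)-f_b(\bg)=\int\Big[f_a\big(\bg\vee(\tilde\bg\wedge y)\big)-f_a(\bg)\Big]\lambda(dy)\le0
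\end{align}
because $\bg\vee(\tilde\bg\wedge y)$ is an ordered vector. By (\ref{modular}), we get $f_b(\bg\wedge\tilde\bg)\ge f_b(\tilde\bg)$. Since $\tilde\bg$ is the least maximizer of $f_b$, this forces $\tilde\bg\le\bg$, as required.

\section{Conclusions}

For fading broadcast channels with ordered states, we gave an exact criterion for the optimality of Gaussian superposition, and we found the capacity region in the limit of long coherence time. Both results hold for degraded channels with two users or with one transmit antenna. The criterion also holds for non-degraded two-user channels under the margin condition (\ref{margin}). It does not depend on the coherence time: if long blocks allow any improvement over a Gaussian point, then so does a single symbol.

Several cases remain open. When the criterion fails and $T$ is finite, we have not determined $\cC_T$. For three or more users with several transmit antennas, we have shown only that $\cR$ is an outer bound. Our converses also rely on the ordering of the states, which fails for MIMO channels whose entries fade independently.

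\appendix
\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

For $\bW\succeq\bO$, let $\phi_{\bW}(\bA)=\bA(\bI+\bW\bA)^{-1}$, so that $\bD_{\bA}(g)=\phi_{\bW(g)}(\bA)$. We use two properties of this map.
\begin{enumerate}
\item[(i)] $\phi_{\bW+\bDel}=\phi_{\bDel}\circ\phi_{\bW}$ for every $\bDel\succeq\bO$.
\item[(ii)] $\phi_{\bW}$ is a bijection from the positive semi-definite cone onto the set of $\bD\succeq\bO$ with $\bW^{1/2}\bD\bW^{1/2}\prec\bI$. Its inverse is $\bD\mapsto\bD(\bI-\bW\bD)^{-1}$, and both maps preserve the order.
\end{enumerate}
For positive definite arguments, these follow from $\phi_{\bW}(\bA)=(\bA^{-1}+\bW)^{-1}$. They extend to singular arguments because both maps are continuous on their domains, and because $\bW^{1/2}\phi_{\bW}(\bA)\bW^{1/2}=\bI-(\bI+\bW^{1/2}\bA\bW^{1/2})^{-1}$.

Let $\hat\bX(g)=E[\bX|\bY(g),U]$, and define the error matrix
\begin{align}
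\bD(g)=\frac1TE\left[(\bX-\hat\bX(g))(\bX-\hat\bX(g))^\top\right]
\end{align}
Take $g<\tilde g$ and let $\bDel=\bW(\tilde g)-\bW(g)$. Observing $\bY(\tilde g)$ is equivalent to observing $\bY(g)$ together with $\tilde\bY=\bDel^{1/2}\bX+\tilde\bN$, where $\tilde\bN$ is independent standard Gaussian noise. Consider the estimator
\begin{align}
\hat\bX(g)+\bD(g)\bDel^{1/2}\left(\bI+\bDel^{1/2}\bD(g)\bDel^{1/2}\right)^{-1}\left(\tilde\bY-\bDel^{1/2}\hat\bX(g)\right)
\end{align}
Its error matrix is $\phi_{\bDel}(\bD(g))$. The conditional mean has the smallest error matrix, so
\begin{align}
\bD(\tilde g)\preceq\phi_{\bDel}(\bD(g))\preceq\bD(g) \label{riccati}
\end{align}

Applying (\ref{riccati}) between $0$ and $g$ shows that $\bD(g)$ lies in the range of $\phi_{\bW(g)}$. We may thus define $\bA(g)=\phi_{\bW(g)}^{-1}(\bD(g))$. By (i), inequality (\ref{riccati}) gives $\phi_{\bW(\tilde g)}(\bA(\tilde g))\preceq\phi_{\bW(\tilde g)}(\bA(g))$. By (ii), it follows that $\bA(\tilde g)\preceq\bA(g)$. Also, $\bA(0)=\bD(0)\preceq\bS$, so $\bA$ is a profile. If $U\to\tilde U\to\bX$, then conditioning on $\tilde U$ gives a smaller error matrix at each $g$, and (ii) gives $\tilde\bA(g)\preceq\bA(g)$.

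It remains to compute the mutual information. The I-MMSE identity~\cite{GSV} states that
\begin{align}
\frac{d}{dt}I(\mathbf{V};\sqrt t\,\mathbf{V}+\bN)=\frac12E\left\|\mathbf{V}-E[\mathbf{V}|\sqrt t\,\mathbf{V}+\bN]\right\|^2
\end{align}
for any random vector $\mathbf{V}$ with finite second moment and independent standard Gaussian $\bN$. We apply it to $\bDel^{1/2}\bX$, conditionally on $(U,\bY(g))$, and integrate over $0\le t\le1$. For these $t$, the error matrix of $\bX$ lies between $\bD(\tilde g)$ and $\bD(g)$. Hence
\begin{align}
\frac12\tr\big(\bD(\tilde g)\bDel\big)\le\frac1T\Big[I(\bX;\bY(\tilde g)|U)-I(\bX;\bY(g)|U)\Big]\le\frac12\tr\big(\bD(g)\bDel\big)
\end{align}
We sum these bounds over a partition of $[0,g]$ and refine the partition. Since $\bD$ is monotone and $\bW$ is Lipschitz, both sums converge to the same limit, and
\begin{align}
\frac1TI(\bX;\bY(g)|U)=\frac12\int_0^g\tr\big(\bD(x)\bW'(x)\big)\,dx
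\end{align}
Finally, $\bD(x)=\bD_{\bA(x)}(x)$, and averaging over $g=G_k$ gives $I_k(\bX|U)=\cI_k[\bA]$.

\begin{thebibliography}{99}

\bibitem{Bergmans} P.~Bergmans. A simple converse for broadcast channels with additive white Gaussian noise. \emph{IEEE Trans. Inf. Theory}, 20(2):279--280, 1974.

\bibitem{WSS} H.~Weingarten, Y.~Steinberg, and S.~Shamai. The capacity region of the Gaussian multiple-input multiple-output broadcast channel. \emph{IEEE Trans. Inf. Theory}, 52(9):3936--3964, 2006.

\bibitem{EU} E.~Ekrem and S.~Ulukus. An alternative proof for the capacity region of the degraded Gaussian MIMO broadcast channel. arXiv:1002.4022, 2010.

\bibitem{Lin} P.-H.~Lin, E.~A.~Jorswieck, R.~F.~Schaefer, M.~Mittelbach, and C.~R.~Janda. On stochastic orders and fast fading multiuser channels with statistical CSIT. arXiv:1712.03692, 2017.

\bibitem{TS} D.~Tuninetti and S.~Shamai. On two-user fading Gaussian broadcast channels with perfect channel state information at the receivers. In \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2003.

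\bibitem{AZ} E.~Abbe and L.~Zheng. A coordinate system for Gaussian networks. \emph{IEEE Trans. Inf. Theory}, 58(2):721--733, 2012.

\bibitem{TY} D.~Tse and R.~Yates. Fading broadcast channels with state information at the receivers. \emph{IEEE Trans. Inf. Theory}, 58(6):3453--3471, 2012. arXiv:0904.3165.

\bibitem{JV} A.~Jafarian and S.~Vishwanath. On the capacity of one-sided two user Gaussian fading broadcast channels. arXiv:0810.0503, 2008.

\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u. Estimation in Gaussian noise: Properties of the minimum mean-square error. \emph{IEEE Trans. Inf. Theory}, 57(4):2371--2385, 2011.

\bibitem{BPPS} R.~Bustin, M.~Payar\'o, D.~P.~Palomar, and S.~Shamai. On MMSE crossing properties and implications in parallel vector Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 59(2):818--844, 2013.

\bibitem{MGS} N.~Merhav, D.~Guo, and S.~Shamai. Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. \emph{IEEE Trans. Inf. Theory}, 56(3):1400--1416, 2010.

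\bibitem{BS} R.~Bustin and S.~Shamai. MMSE of ``bad'' codes. \emph{IEEE Trans. Inf. Theory}, 59(2):733--743, 2013.

\bibitem{SS} S.~Shamai and A.~Steiner. A broadcast approach for a single-user slowly fading MIMO channel. \emph{IEEE Trans. Inf. Theory}, 49(10):2617--2635, 2003.

\bibitem{Verdu} S.~Verd\'u. On channel capacity per unit cost. \emph{IEEE Trans. Inf. Theory}, 36(5):1019--1030, 1990.

\bibitem{AGKN} V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

\bibitem{EK} A.~El~Gamal and Y.-H.~Kim. \emph{Network Information Theory}, Chapters 5 and 8. Cambridge University Press, 2011.

\bibitem{Marton} K.~Marton. A coding theorem for the discrete memoryless broadcast channel. \emph{IEEE Trans. Inf. Theory}, 25(3):306--311, 1979.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51(4):1261--1282, 2005.

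\end{thebibliography}

\end{document}
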